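# CONTINUOUS DIFFERENTIABILITY OF SOLUTIONS IN OPTIMAL CONTROL OF A REACTION-DIFFUSION SYSTEM WITH PIECEWISE CONSTANT CONTROL BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griesse proved that, under a coercivity assumption, local solutions of a control-constrained reaction-diffusion problem are Lipschitz continuous and directionally differentiable functions of the data. We strengthen this result for constant and piecewise constant control bounds, in two and three space dimensions. For every value of the data, each critical point satisfies strict complementarity, unless its switching function is identically equal to one of the values of the bounds. Outside this explicit case, quadratic growth alone makes the solution map continuously Fréchet differentiable. For positive tracking weights, neither condition can be weakened. The proof rests on a unique continuation theorem from sets of positive measure for forward-backward systems with unequal diffusion coefficients.

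**Key words.** optimal control, reaction-diffusion equations, parametric sensitivity, strict complementarity, no-gap second order conditions, unique continuation

**AMS subject classifications.** 35B60, 35K57, 49K20, 49K40, 90C31

## 1. Introduction.

Inequality constraints can make the solution of an optimal control problem a nonsmooth function of the data. We determine exactly when this happens in the following model.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain and $Q=\Omega\times(0,T)$. Two concentrations evolve according to

$$\partial_ty_1=D_1\Delta y_1-k_1y_1y_2,\qquad \partial_ty_2=D_2\Delta y_2-k_2y_1y_2+u\quad\text{in }Q,\tag{1.1}$$

$$\partial_ny_i=0\ \text{ on }\partial\Omega\times(0,T),\qquad y_i(0)=y_{i0}.\tag{1.2}$$

Problem (RD($p$)) consists in minimizing

$$J=\sum_{i=1}^2\frac{\alpha_i}{2}\|y_i(T)-y_{iT}\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(Q)}^2$$

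subject to (1.1), (1.2) and $u\in U_{\rm ad}=\{u\in L^2(Q):u_a\le u\le u_b\}$. The parameter is

$$p=(D_1,D_2,k_1,k_2,\alpha_1,\alpha_2,\gamma,y_{10},y_{20},y_{1T},y_{2T})\in\mathbb R^7\times H^1(\Omega)^4 .$$

For $d=2$, Griesse [11, Theorems 3.3, 4.1 and 4.2] proved that local solutions are Lipschitz continuous and directionally differentiable in $p$. His hypothesis (AC) asks for coercivity of the Hessian on all control variations supported in $\{u_a<u_b\}$. He also observed that the derivative is linear under the additional hypothesis of strict complementarity. This leaves three questions.

- **(Q1)** At which critical points does strict complementarity fail?
- **(Q2)** What is the weakest second order condition that gives Lipschitz stability?
- **(Q3)** When is the solution a $C^1$ function of $p$?

We answer them for piecewise constant bounds (Assumption 2.1). Strict complementarity fails only at *flat* critical points, where the switching function is identically equal to a value of the bounds. If $\alpha_1,\alpha_2>0$, a local minimizer is Lipschitz stable if and only if it has quadratic growth. It depends on $p$ in a $C^1$ manner if and only if, in addition, it is not flat. For constant bounds, $\alpha_2>0$ and fixed remaining data, flat points can occur for at most two targets $y_{2T}$.

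The restriction on the bounds is not made in [11]. Example 5.3 shows that it cannot simply be dropped from our answers to (Q1) and (Q3).

Section 2 sets up the problem. In Section 3 we prove the unique continuation result, Theorem 3.1, and deduce the answer to (Q1). Section 4 contains the main Theorems 4.1 and 4.2, which answer (Q2) and (Q3). Section 5 treats the optimal value and gives examples.

For scalar parabolic equations, Malanowski and Tröltzsch [17] proved Lipschitz stability, and Malanowski [16] proved Bouligand differentiability. Both assume coercivity on a subspace containing variations of either sign on the weakly active set. This is shown in [17] to be necessary when the data depend sufficiently strongly on the parameter. Related results are in [12, 13]. Conditions on the critical cone alone yield quadratic growth and directional expansions [3, 4], but in general neither local uniqueness of perturbed solutions nor a linear derivative. Recent work such as [6] closes this gap by assuming strict complementarity. See [5] for second order conditions for other reaction-diffusion systems, and [21] for a verification of strict complementarity in certain ODE problems.

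Unique continuation from measurable sets is an established route to bang-bang properties [2]. It is available for scalar parabolic equations [8, 14] and for analytic coefficients [2, 9]. These results do not cover our adjoint system, in which $D_1\ne D_2$ is allowed and the coefficients are states driven by a nonsmooth control. Our main observation is that the states lose analyticity only by an amount comparable to the function whose zeros we study. That function is therefore analytic up to a *quadratic* error.

Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ applied to functions refer to $L^2$, and $C$ is a generic constant. We write $B_r(x)$ for open balls, $B_r=B_r(0)$, $D=\operatorname{diag}(D_i)$, $\alpha=\operatorname{diag}(\alpha_i)$, $k=(k_1,k_2)^\top$ and $y_T=(y_{1T},y_{2T})^\top$.

## 2. The Optimal Control Problem.

The following assumption is in force throughout.

**ASSUMPTION 2.1.** *The domain $\Omega$ is bounded, connected and smooth. There are finitely many disjoint nonempty open sets $Q_j\subset Q$, covering $Q$ up to a null set, on each of which the bounds $u_a\le u_b$ are real constants.*

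This includes constant bounds, as well as controls that act on a smooth subdomain only. Let $\Gamma$ be the finite set of values taken by $u_a$ and $u_b$ on those $Q_j$ where $u_a<u_b$. Let $P$ be the open set of parameters with $D_1,D_2,\gamma>0$.

The state space is $Y^2$, where
$$Y=\{y\in L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)):\partial_ny=0\}.$$
We use standard parabolic theory [15]. The space $Y$ embeds into $C([0,T];H^1(\Omega))$, $L^2(0,T;L^\infty(\Omega))$ and $L^{10}(Q)$, and compactly into $L^2(Q)$. Linear systems with zero order coefficients in $L^2(0,T;L^\infty(\Omega))$, sources in $L^2(Q)$ and initial values in $H^1(\Omega)$ are well posed in $Y^2$.

Consequently (1.1)–(1.2) has at most one solution in $Y^2$. By the implicit function theorem, the set $\mathcal O\subset L^2(Q)\times P$ of pairs $(u,p)$ for which it has one is open, and $y$ is a $C^\infty$ function on $\mathcal O$. For existence with nonnegative bounded data, see [11, Theorem 2.2]. The objective $J(u,p)$ is also $C^\infty$ on $\mathcal O$, and so is the adjoint state $\lambda\in Y^2$, defined by

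$$\partial_t\lambda+D\Delta\lambda=\sigma\binom{y_2}{y_1},\qquad \sigma:=k\cdot\lambda,\qquad\lambda(T)=-\alpha(y(T)-y_T).\tag{2.1}$$

We have $\nabla_uJ=\gamma u-\lambda_2$. Let $\varphi=\lambda_2/\gamma$ be the *switching function*, and let $\Pi$ be the pointwise projection onto $[u_a,u_b]$. A control $u$ with $(u,p)\in\mathcal O$ is *critical* if $u=\Pi(\varphi)$. Every local minimizer is critical.

The derivatives $z,\psi\in Y^2$ of $y,\lambda$ in a control direction $v$ solve

$$\begin{aligned}\partial_tz-D\Delta z&=-(y_2z_1+y_1z_2)k+\binom0v,& z(0)&=0,\\ \partial_t\psi+D\Delta\psi&=(k\cdot\psi)\binom{y_2}{y_1}+\sigma\binom{z_2}{z_1},&\psi(T)&=-\alpha z(T).\end{aligned}\tag{2.2}$$

Put $Sv=z(T)\in L^2(\Omega)^2$ and $Kv=\psi_2$. The Hessian of $J$ is $H=\gamma-K$. Thus $K$ is self-adjoint and compact on $L^2(Q)$, and it is bounded into $L^4(Q)$. Integration by parts gives

$$\lambda_2=-S^*\alpha(y(T)-y_T),\qquad\langle Hv,v\rangle=\gamma\|v\|^2+\langle\alpha Sv,Sv\rangle+2\int_Q\sigma z_1z_2.\tag{2.3}$$

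At a critical point, the inactive set and the weakly active set are
$$\mathcal I=\{u_a<\varphi<u_b\},\qquad\mathcal B=\{u_a<u_b,\ \varphi\in\{u_a,u_b\}\}.$$
We denote the indicator function of $\mathcal I$ by $\chi$. The critical cone is
$$\mathcal C=\{v\in L^2(Q):\ v\ge0\text{ where }u=u_a,\ \ v\le0\text{ where }u=u_b,\ \ (\gamma u-\lambda_2)v=0\},$$
and $\Pi_{\mathcal C}$ is the projection onto it, which acts pointwise. *Strict complementarity* means $|\mathcal B|=0$. In that case $\mathcal C=\chi L^2(Q)$. We call a critical point *flat* if $\varphi\equiv c$ on $Q$ for some $c\in\Gamma$.

Condition (AC) of [11] is equivalent to coercivity of $H$ on all $v$ that vanish where $u_a=u_b$. We use only

$$\langle Hv,v\rangle>0\quad\text{for all }v\in\mathcal C\setminus\{0\}.\tag{SC}$$

The next three lemmas are known in substance; see [3, 4], [12] and [1], respectively. We include their short proofs.

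**LEMMA 2.2 (No-gap condition).** *At a local minimizer, $\langle Hv,v\rangle\ge0$ on $\mathcal C$. A critical point $u$ satisfies (SC) if and only if it has quadratic growth, that is, $J(u',p)\ge J(u,p)+\delta\|u'-u\|^2$ for some $\delta>0$ and all $u'\in U_{\rm ad}$ near $u$.*

*Proof.* For $v\in\mathcal C$, put $v_\tau=(\Pi(u+\tau v)-u)/\tau$. Then $\langle\nabla_uJ,v_\tau\rangle=0$, and $v_\tau\to v$ in $L^2(Q)$ as $\tau\downarrow0$. Taylor's formula gives both necessity statements.

If quadratic growth fails, there are admissible $u_n=u+\tau_nv_n$ with $\|v_n\|=1$, $\tau_n\downarrow0$, $v_n\rightharpoonup v$ and $J(u_n,p)\le J(u,p)+o(\tau_n^2)$. Since $(\gamma u-\lambda_2)v_n\ge0$, Taylor's formula yields $v\in\mathcal C$ and
$$0\ge\lim\langle Hv_n,v_n\rangle=\langle Hv,v\rangle+\gamma(1-\|v\|^2).$$
This is incompatible with (SC). ∎

**LEMMA 2.3 (The projection).** *At a critical point,*
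$$\|\Pi(\varphi+h)-\Pi(\varphi)-\Pi_{\mathcal C}h\|=o(\|h\|_{L^4}).$$
*If $|\mathcal B|=0$, then as $\varphi',\varphi''\to\varphi$ in $L^4(Q)$,*
$$\|\Pi(\varphi')-\Pi(\varphi'')-\chi(\varphi'-\varphi'')\|=o(\|\varphi'-\varphi''\|_{L^4}).$$

*Proof.* The first remainder is bounded by $2|h|$ and vanishes where $|h|<\delta(x,t)$, for some measurable $\delta>0$. The remaining set has measure tending to zero, so Hölder's inequality applies.

For the second claim, write $\Pi(\varphi')-\Pi(\varphi'')=m(\varphi'-\varphi'')$ with
$$m=\int_0^1\mathbf 1_{\{u_a<\varphi''+s(\varphi'-\varphi'')<u_b\}}\,ds.$$
Since $|\mathcal B|=0$, we have $m\to\chi$ in measure, hence in $L^4(Q)$. ∎

**LEMMA 2.4 (Uniqueness in both time directions).** *Let $U\in Y^n$, and let $a_1,\dots,a_n$ be real numbers of arbitrary signs. Suppose that*
$$\|\partial_tU_i(t)-a_i\Delta U_i(t)\|\le m(t)\|U(t)\|$$
*a.e. on a closed time interval, with $m$ integrable. If $U$ vanishes at one time of this interval, it vanishes on the whole interval.*

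*Proof.* The operator $A=-\operatorname{diag}(a_i)\Delta$ with Neumann conditions is self-adjoint. Suppose $U(t_2)=0$, and take $t_1<t_2$ with $\sqrt n\int_{t_1}^{t_2}m\le1/2$. The function $V=e^{\tau(t-t_1)}U$ solves $V'+(A-\tau)V=g$ with $\|g\|\le\sqrt n\,m\|V\|$.

Integrate the spectral component on which $A\ge\tau$ forward from $t_1$, and the other component backward from $t_2$. This gives
$$\max_{[t_1,t_2]}\|V\|\le\|U(t_1)\|+\int_{t_1}^{t_2}\|g\|\le\|U(t_1)\|+\tfrac12\max_{[t_1,t_2]}\|V\|.$$
Letting $\tau\to\infty$ shows that $U=0$ on $[t_1,t_2]$. Iteration and time reversal finish the proof. ∎

**LEMMA 2.5 (Scalar equations).** *Let $0\ne f\in Y$ solve $\pm\partial_tf-D_i\Delta f+qf=0$, where $q\in L^2(0,T;L^\infty(\Omega))$ is locally bounded in $Q$. Then $f\ne0$ a.e. in $Q$.*

*Proof.* We use [14, Theorem 1.4]. For a solution of such an equation with bounded $q$ in a cylinder over $B_{2r}(x)$, it states that a time slice either vanishes on $B_{2r}(x)$ or has a zero set of finite $(d-1)$-dimensional measure in $B_r(x)$. Since $\Omega$ is connected, each $f(t)$, $0<t<T$, is therefore either identically zero or nonzero a.e. Lemma 2.4 excludes the first possibility. ∎

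Finally we record the interior regularity of critical points. All right hand sides in (1.1) and (2.1) lie in $L^5(Q)$, and $5>(d+2)/2$. Hence $y$ and $\lambda$ are locally Hölder continuous in $Q$, and $u=\Pi(\varphi)$ is locally Hölder continuous in each $Q_j$. Schauder estimates give

$$\lambda\in C^{2,1}(Q)^2,\qquad y\in C(Q)^2\cap C^{2,1}(Q_j)^2,\tag{2.4}$$

where $C^{2,1}$ means two continuous derivatives in $x$ and one in $t$.

## 3. Unique Continuation and Strict Complementarity.

The next theorem holds for any $d\ge2$, any number $n$ of components, and any diagonal matrix $D$ with positive diagonal entries. On $\mathbb R^n$ we use the maximum norm.

**THEOREM 3.1 (Unique continuation from measurable sets).** *Let $F:\mathbb R^n\to\mathbb R^n$ and $G:\mathbb R^n\to\mathbb R^{n\times n}$ be polynomial maps. Let $y\in C(Q)^n$ and $w\in C^{2,1}(Q)^n$ satisfy*
$$\partial_tw+D\Delta w=G(y)w\quad\text{in }Q.$$
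*Suppose that on an open set $Q'\subset Q$ the function $y$ is of class $C^{2,1}$ and, for some constant $L$,*
$$|\partial_ty-D\Delta y-F(y)|\le L|w|.$$
*If $\{x:(x,t_0)\in Q',\ w(x,t_0)=0\}$ has positive measure for some $t_0$, then $w(\cdot,t_0)=0$ in $\Omega$.*

The proof compares two rates of vanishing. Doubling the radius of a ball reduces $-\log\sup|w(\cdot,t_0)|$ by at most a fixed factor (Lemma 3.3). Near a density point of the zero set, any fixed relative decrease of the radius increases this quantity by the factor $5/4$ (Lemma 3.6).

We first normalize. Fix $x_0\in\Omega$. Dividing $y$ and $w$ by a constant changes only $F$ and $G$. So we may assume that $y$, $w$ and the spatial derivatives of $w$ up to order two are bounded by $1$ near $(x_0,t_0)$. If $(x_0,t_0)\in Q'$, we assume the same for the spatial derivatives of $y$.

For $x_1$ near $x_0$ and $0<r\le r_0\le1$, consider the *rescaled pair* $(y,w)(x_1+rx,t_0+r^2t)$ on $B_R\times(-3,3)$. The radius $R\ge10$ depends only on $d$ and $D$, and is fixed in Lemma 3.3. From here through Lemma 3.6, $(y,w)$ denotes a rescaled pair. It obeys the same bounds, and

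$$\partial_tw+D\Delta w=r^2G(y)w.\tag{3.1}$$

If $(x_0,t_0)\in Q'$, it also satisfies

$$|\partial_ty-D\Delta y-r^2F(y)|\le r^2L|w|.\tag{3.2}$$

We take $r_0$ sufficiently small, in particular so that $r^2|G(y)|\le1$ in operator norm, and we take a threshold $M_0$ sufficiently large. All constants are independent of $x_1$, $r$ and the numbers $M$, $h$ below. Set

$$\varepsilon=\frac1{4d\max_iD_i},\qquad\beta_i=4\varepsilon D_i\le\frac12,\qquad\kappa_0=\max\Big\{\frac12,\,1-2\min_i\beta_i\Big\}<1.$$

On cylinders compactly contained in $B_R\times(-3,3)$, (3.1) implies two standard estimates:

$$|w(x,t)|^2\le C\varrho^{-d-2}\int_t^{t+\varrho^2}\!\!\int_{B_\varrho(x)}|w|^2\qquad(0<\varrho\le1),\tag{3.3}$$

$$|w(x,t-\delta)|\le C\Big(\sup_{B_\varrho(x)}|w(\cdot,t)|+e^{-\varepsilon\varrho^2/\delta}\Big)\qquad(0<\delta\le1).\tag{3.4}$$

The first is the interior $L^2$–$L^\infty$ estimate. For the second, compare all functions $\pm w_i(x',t-s)$ on $B_\varrho(x)\times[0,\delta]$ with
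$$\Psi=e^{2s}\Big(\sup_{B_\varrho(x)}|w(\cdot,t)|+2e^{\mu^2s\max_iD_i-\mu\varrho/\sqrt d}\sum_{j=1}^d\cosh\mu(x_j'-x_j)\Big).$$
We have $(\partial_s-D_i\Delta)\Psi\ge2\Psi$, and $\Psi>|w|$ on the parabolic boundary. Thus there is no first contact point. The choice $\mu=\varrho/(2\delta\sqrt d\max_iD_i)$ gives (3.4).

The next lemma adapts the Gaussian weights and commutator computations of [19, 8, 18]. Logarithmic convexity of this type was used for unequal diffusion coefficients in [7].

**LEMMA 3.2 (A common Carleman weight).** *Let $\kappa\in[\kappa_0,1]$, $h\in(0,1]$ and $\tau\ge0$. Put*
$$s=t+h,\qquad\Phi=\tau s^{-\kappa}-\varepsilon|x|^2/s+s.$$
*If $0\le\zeta\le1$ is smooth with compact support in $B_R\times[0,3)$, then*
$$\iint s^\kappa e^{2\Phi}\zeta^2|w|^2\le C\iint e^{2\Phi}\big(|\partial_t\zeta|+|\nabla\zeta|+|\Delta\zeta|\big)^2+C\tau\int\big(e^{2\Phi}\zeta^2|w|^2\big)(x,0)\,dx,$$
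*where the double integrals extend over $t>0$.*

*Proof.* Fix $i$, and write $\beta=\beta_i$ and $f=e^\Phi\zeta w_i$. Then $e^\Phi(\partial_t+D_i\Delta)(\zeta w_i)=\mathcal Tf-\mathcal Sf$, where
$$\mathcal Tf=\partial_tf+\frac\beta s\Big(x\cdot\nabla f+\frac d2f\Big),\qquad\mathcal Sf=-D_i\Delta f+(1-\beta)\frac{\varepsilon|x|^2}{s^2}f+(1-\kappa\tau s^{-1-\kappa})f.$$
With norms taken in $x$, put
$$e_0=\|f\|^2,\qquad e_1=D_i\|\nabla f\|^2,\qquad e_2=(1-\beta)\varepsilon s^{-2}\|xf\|^2.$$
Integration by parts gives
$$2\langle\mathcal Tf,\mathcal Sf\rangle=(e_1+e_2)'+\frac{2\beta e_1+(2-2\beta)e_2}{s}+(1-\kappa\tau s^{-1-\kappa})e_0'.$$
Both $2\beta$ and $2-2\beta$ are at most $1+\kappa$. Hence
$$2s^{1+\kappa}\langle\mathcal Tf,\mathcal Sf\rangle\le\big(s^{1+\kappa}(e_1+e_2)\big)'+(s^{1+\kappa}-\kappa\tau)e_0'.$$
Integrate over $t>0$, discard the nonpositive boundary terms, and use $-2\langle\mathcal Tf,\mathcal Sf\rangle\le\|\mathcal Tf-\mathcal Sf\|^2$. We obtain
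$$\int s^\kappa e_0\,dt\le\int s^{1+\kappa}\|\mathcal Tf-\mathcal Sf\|^2dt+\tau e_0(0).$$
Now sum over $i$ and insert (3.1). Since $s\le4$, the term containing $r^2G(y)\zeta w$ is absorbed on the left if $r_0$ is small. The other terms are estimated by the bounds on $w$ and $\nabla w$. ∎

**LEMMA 3.3 (Propagation of smallness in space).** *There is $\theta\in(0,1)$ such that, for $M\ge M_0$, the bound $|w(\cdot,0)|\le e^{-M}$ on $B_1$ implies $|w(\cdot,0)|\le e^{-\theta M}$ on $B_2$.*

*Proof.* Take $\kappa=\kappa_0$, $h=\varepsilon/M$ and $\tau=Mh^\kappa$. In the variable $\xi=s/h\ge1$,
$$\Phi=Mq+s,\qquad q(x,\xi)=\xi^{-\kappa}-|x|^2/\xi.$$
Let $\xi_1=32^{1/(1-\kappa)}$ and $q_0=(2\xi_1)^{-\kappa}/4$. Then $q\ge2q_0$ on $Z=\{|x|\le4,\ \xi_1\le\xi\le2\xi_1\}$.

The set $\{\xi\ge1,\ q\ge q_0\}$ is compact. Let $\zeta$ be a fixed cutoff function of $(x,\xi)$ that equals $1$ near this set, and choose $R\ge10$ so that $|x|<R$ on its support. For large $M$, the support lies in $t<3$. The derivatives of $\zeta$ appearing in Lemma 3.2 are $O(M)$ and are supported where $q\le q_0$. At $t=0$ we have $q=1-|x|^2$, so $e^{Mq}|w|\le1$.

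Lemma 3.2 therefore gives
$$\iint_Z|w|^2\,dx\,dt\le CM^3e^{-2q_0M}.$$
By (3.3) with $\varrho^2=h$, we get $|w(\cdot,t_1)|\le e^{-q_0M/2}$ on $B_3$, where $t_1=(\xi_1-1)h$. By (3.4) with $\varrho=1$ and $\delta=t_1$,
$$|w(\cdot,0)|\le C\big(e^{-q_0M/2}+e^{-M/\xi_1}\big)\quad\text{on }B_2.\qquad∎$$

**LEMMA 3.4 (Propagation of smallness in time).** *Let $M\ge M_0$ and $|w(\cdot,0)|\le e^{-M}$ on $B_9$. Put*
$$a=48\varepsilon,\qquad h=\frac{64\varepsilon}{M},\qquad\omega(t)=\exp\Big(-\frac a{|t|+h}\Big),$$
*so that $\omega(0)=e^{-3M/4}$. Then $|w|\le C\omega(t)$ on $\overline{B_1}\times[-1,1]$.*

*Proof.* Take $\kappa=1$ and $\tau=64\varepsilon$, so that $\Phi=\varepsilon(64-|x|^2)/s+s$. Let $\zeta=1$ on $B_8\times[0,2]$, with support in $B_9\times[0,3)$. Then $\Phi\le C$ on the support of the derivatives of $\zeta$, and $e^\Phi\zeta|w|\le C$ at $t=0$. Lemma 3.2 gives
$$\int_0^2\!\!\int_{B_2}s\,e^{120\varepsilon/s}|w|^2\le C.$$
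For $|x|\le1$ and $0\le t\le1$, apply (3.3) with $\varrho^2=s/10$:
$$|w(x,t)|^2\le Cs^{-d/2-2}e^{-120\varepsilon/(1.1s)}\le Ce^{-96\varepsilon/s}=C\omega(t)^2.$$
For $-1\le t<0$, (3.4) with $\varrho=7$ gives $|w(x,t)|\le C(e^{-M}+e^{-49\varepsilon/|t|})\le C\omega(t)$. ∎

So far (3.2) has not been used. It enters through the next lemma, which shows that $w(\cdot,0)$ is analytic along circles up to an error of order $\omega(0)^2$. Measuring analyticity by exponential Fourier weights is classical [10]. Here the weights are truncated at a time-dependent level.

Let $\mathcal R_\vartheta$ be the rotation by the angle $\vartheta$ in an arbitrary two-dimensional subspace of $\mathbb R^d$, acting as the identity on its orthogonal complement. Define
$$\hat f_\ell(x,t)=\frac1{2\pi}\int_0^{2\pi}f(\mathcal R_\vartheta x,t)e^{-\mathrm i\ell\vartheta}\,d\vartheta,\qquad\ell\in\mathbb Z.$$
Fix $\nu>0$ with $4\nu^2+2d\nu\le1/4$ and $32\nu^2\le a\min_iD_i$.

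**LEMMA 3.5 (Analyticity up to a quadratic error).** *Assume (3.2) and the hypotheses of Lemma 3.4. Then, uniformly in the plane of rotation,*
$$|\hat w_\ell(x,0)|\le\frac{C}{1+\ell^2}\big(e^{-3\nu|\ell|/4}+e^{-3M/2}\big)\qquad\text{for }|x|\le\tfrac12,\ \ell\in\mathbb Z.$$

*Proof.* We work on $\overline{B_1}\times[-1,1]$. Let $\rho(x)=\nu(1-|x|^2)$. For $j=1,2$, put
$$b_\ell^{(j)}=e^{-|\ell|\rho(x)}+\omega(t)^j,\qquad N_j(f)=\sup_{\ell,x,t}\frac{(1+\ell^2)|\hat f_\ell(x,t)|}{b_\ell^{(j)}(x,t)}.$$
If $f$ is a component of $y$ or $w$, the bounds on its spatial derivatives give $(1+\ell^2)|\hat f_\ell|\le C$. In particular, $N_j(f)$ is finite.

*Step 1: A linear estimate.* For such a component $f$, any $\Lambda\ge0$ and either sign, we claim that

$$\big|(\pm\partial_t-D_i\Delta)\hat f_\ell\big|\le\Lambda b_\ell^{(j)}\ \text{ for all }\ell\quad\Longrightarrow\quad N_j(f)\le C(1+\Lambda).\tag{3.5}$$

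We have $\hat f_\ell(\mathcal R_\vartheta x,t)=e^{\mathrm i\ell\vartheta}\hat f_\ell(x,t)$. So wherever $\hat f_\ell\ne0$, the gradient of its phase has length at least $|\ell|$, because $|x|\le1$. Writing $\hat f_\ell$ in polar form, we find at these points
$$\mathcal L_\ell|\hat f_\ell|\le\Lambda b_\ell^{(j)},\qquad\mathcal L_\ell:=\pm\partial_t-D_i\Delta+D_i\ell^2.$$

Next we construct a supersolution. By the choice of $\nu$,
$$\Delta e^{-|\ell|\rho}=(4\nu^2\ell^2|x|^2+2d\nu|\ell|)e^{-|\ell|\rho}\le\tfrac14\ell^2e^{-|\ell|\rho}.$$
With $m=a/(|t|+h)$ we have $|(\omega^j)'|\le2m^2\omega^j/a$. This bound is at most $D_i\ell^2\omega^j/4$ unless $m>2\nu|\ell|$. In the latter case it is at most $C_1e^{-m/2}\le C_1e^{-|\ell|\rho}$, where $C_1$ depends only on $a$. Thus
$$\mathcal L_\ell b_\ell^{(j)}\ge\big(\tfrac34D_i\ell^2-C_1\big)b_\ell^{(j)}.$$

It follows that, for a large constant $C_2$, the function
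$$\Psi=C_2\frac{1+\Lambda}{1+\ell^2}\,e^{(C_1+1)(1\pm t)}\,b_\ell^{(j)}$$
satisfies $\mathcal L_\ell\Psi>\Lambda b_\ell^{(j)}$. It also dominates $|\hat f_\ell|$ where $|x|=1$ or $|t|=1$, since $b_\ell^{(j)}\ge e^{-2a}$ there. A positive maximum of $|\hat f_\ell|-\Psi$ would occur at a point where $\hat f_\ell\ne0$, and the differential inequalities exclude this. At $t=0$ one uses one-sided time derivatives. This proves (3.5), with a constant independent of $h\in(0,1]$.

*Step 2: The estimate for $y$.* We have
$$b_m^{(1)}b_{\ell-m}^{(1)}\le3b_\ell^{(1)},\qquad\sum_{m\in\mathbb Z}\frac1{(1+m^2)(1+(\ell-m)^2)}\le\frac C{1+\ell^2}.$$
Hence $N_1(fg)\le CN_1(f)N_1(g)$. Let $n_0$ bound the degrees of $F$ and $G$. Taking Fourier coefficients commutes with $\partial_t$ and $\Delta$. So (3.2), the bound $|w|\le C\omega$ and (3.5) give

$$N_1(y)\le C_3\big(1+r^2(1+N_1(y))^{n_0}\big).\tag{3.6}$$

Since $\omega$ increases with $h$, (3.6) remains true with the same $C_3$ when $h$ is replaced by any $h'\in[h,1]$ in the definition of $N_1$. The number $N_1(y)$ depends continuously on $h'$. For $h'=1$ we have $\omega\ge e^{-a}$, so $N_1(y)\le C_3$ after enlarging $C_3$.

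Choose $r_0$ with $r_0^2(1+2C_3)^{n_0}<1$. Then (3.6) excludes the value $2C_3$, and hence $N_1(y)<2C_3$ for $h'=h$. Consequently $N_1(G(y))\le C$.

*Step 3: The estimate for $w$.* We have both $|\hat w_\ell|\le N_2(w)b_\ell^{(2)}$ and $|\hat w_\ell|\le C\omega$. Therefore
$$\begin{aligned}\big|\widehat{(G(y)w)}_\ell\big|&\le C\sum_m\frac{e^{-|m|\rho}+\omega}{1+m^2}\,|\hat w_{\ell-m}|\\&\le C\sum_m\frac{e^{-|m|\rho}N_2(w)b^{(2)}_{\ell-m}+\omega^2}{1+m^2}\le C\big(1+N_2(w)\big)b_\ell^{(2)},\end{aligned}$$
where we used $e^{-|m|\rho}b_{\ell-m}^{(2)}\le b_\ell^{(2)}$. By (3.1) and (3.5), $N_2(w)\le C+Cr^2N_2(w)$. Thus $N_2(w)\le C$ if $r_0$ is small. The claim follows, since $\rho\ge3\nu/4$ for $|x|\le1/2$ and $\omega(0)^2=e^{-3M/2}$. ∎

We shall use the Remez inequality in the following form. If a trigonometric polynomial $\mathsf t$ of degree at most $N$ satisfies $|\mathsf t|\le1$ on $[0,2\pi]$ outside a set of measure at most $\delta\le\pi$, then

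$$\max|\mathsf t|\le e^{N\delta}.\tag{3.7}$$

This follows from the sharp bound $T_{2N}(\sec(\delta/4))$ of [20], where $T_{2N}$ is the Chebyshev polynomial.

**LEMMA 3.6 (Gain near a large zero set).** *Assume (3.2). There is $\eta>0$ with the following property. If $M\ge M_0$, $|w(\cdot,0)|\le e^{-M}$ on $B_{10}$, and the set $\mathcal N=\{x\in B_1:w(x,0)\ne0\}$ has measure at most $\eta$, then $|w(0,0)|\le e^{-5M/4}$.*

*Proof.* For an orthonormal pair $(\mathbf e,\mathbf e')$, consider the circle through the origin
$$x(\vartheta)=\tfrac12\big((1-\cos\vartheta)\mathbf e+\sin\vartheta\,\mathbf e'\big),\qquad0\le\vartheta\le2\pi.$$
Choose the pair and $\vartheta$ independently and uniformly at random. The law of $x(\vartheta)$ is rotation invariant, and $|x(\vartheta)|=\sin(\vartheta/2)$. So this law is absolutely continuous on $B_1$. If $\eta$ is small enough, there is therefore a pair for which $|\{\vartheta:x(\vartheta)\in\mathcal N\}|\le\nu/16$.

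Apply Lemma 3.5 with the origin moved to the center $\mathbf e/2$ of this circle, noting that $B_9(\mathbf e/2)\subset B_{10}$. Let $\mathsf t$ be the Fourier sum of degree $N=\lceil2M/\nu\rceil$ of $g(\vartheta)=w_i(x(\vartheta),0)$. Then $|g-\mathsf t|\le Ce^{-3M/2}$. Since $g$ vanishes outside a set of measure at most $\nu/16$, (3.7) yields
$$\max|g|\le Ce^{-3M/2}e^{N\nu/16}\le Ce^{-11M/8}\le e^{-5M/4}.\qquad∎$$

*Proof of Theorem 3.1.* We return to the original variables. Let $x_0$ be a density point of the given zero set, with $(x_0,t_0)\in Q'$. Put
$$M(r)=-\log\sup_{B_r(x_0)}|w(\cdot,t_0)|.$$
By continuity, $M(r)\to\infty$ as $r\to0$. Suppose that $M(r)$ is finite for all $r>0$. By Lemma 3.3, $M(2r)\ge\theta M(r)$ for small $r$.

Fix $m\in\mathbb N$ with $(5/4)^m\theta>1$, and let $\varrho_j=(2-j/m)r$ for $0\le j\le m$. For $x_1\in B_{\varrho_{j+1}}(x_0)$, rescale about $x_1$ with length $r/(10m)$. The ball $B_{10}$ then corresponds to a subset of $B_{\varrho_j}(x_0)$. The set of points in $B_{2r}(x_0)$ where $w(\cdot,t_0)\ne0$ has measure $o(r^d)$. So for small $r$, Lemma 3.6 applies to all such $x_1$ and $j$. It gives $M(\varrho_{j+1})\ge\frac54M(\varrho_j)$, and hence
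$$M(r)\ge(5/4)^mM(2r)\ge(5/4)^m\theta M(r)>M(r).$$
This contradiction shows that $w(\cdot,t_0)$ vanishes near $x_0$.

Lemma 3.3 does not use (3.2), so it is available near every point of $\Omega$. Letting $M\to\infty$ in it, we see that vanishing on $B_r(x_1)$ implies vanishing on $B_{2r}(x_1)$ for $r\le r_0$, with $r_0$ locally uniform in $x_1$. Thus the interior of the zero set of $w(\cdot,t_0)$ is relatively closed in $\Omega$. It is nonempty and $\Omega$ is connected, so it equals $\Omega$. ∎

We can now answer (Q1). No second order condition is needed.

**THEOREM 3.7 (Strict complementarity).** *Under Assumption 2.1, let $u$ be a critical point for some $p\in P$. Then $|\mathcal B|>0$ if and only if $u$ is flat. At a flat critical point,*

$$H=\gamma+S^*\alpha S.\tag{3.8}$$

*Proof.* If $u$ is flat, then $\mathcal B$ contains one of the sets $Q_j$. Conversely, let $|\mathcal B|>0$. Then there are a set $Q_j$ on which $u_a<u_b$, and a value $c$ of one of the bounds on it, such that $E=Q_j\cap\{\lambda_2=\gamma c\}$ has positive measure.

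The derivatives of a Sobolev function vanish a.e. on each of its level sets. Applying this to $\lambda_2$, and then in $x$ to $\nabla\lambda_2$, we get $\partial_t\lambda_2=\Delta\lambda_2=0$ a.e. on $E$. By (2.1),

$$y_1\sigma=0\quad\text{a.e. on }E.\tag{3.9}$$

*Case 1: $k_1\ne0$ and $y_{10}\not\equiv0$.* By Lemma 2.5, $y_1\ne0$ a.e. Hence (3.9) gives
$$\lambda=\lambda^c:=\gamma c\,(-k_2/k_1,\,1)^\top\quad\text{a.e. on }E.$$
Since $k\cdot\lambda^c=0$, the function $w=\lambda-\lambda^c$ solves
$$\partial_tw+D\Delta w=(k\cdot w)(y_2,y_1)^\top\quad\text{in }Q.$$
On $Q_j$ we have $|u-c|=|\Pi(\varphi)-\Pi(c)|\le|w|/\gamma$. In view of (2.4), the hypotheses of Theorem 3.1 hold with
$$Q'=Q_j,\qquad F(y)=-y_1y_2k+(0,c)^\top,\qquad L=1/\gamma.$$
By Fubini's theorem and Theorem 3.1, $w(t_0)=0$ for some $t_0$. Lemma 2.4 gives $w\equiv0$. Thus $u$ is flat and $\sigma\equiv0$.

*Case 2: $k_1=0$ or $y_{10}\equiv0$.* Now $k_1y_1\equiv0$, so (3.9) reads $k_2cy_1=0$ a.e. on $E$. By Lemma 2.5, $k_2cy_1\equiv0$. Hence $f=\lambda_2-\gamma c$ solves $\partial_tf+D_2\Delta f=k_2y_1f$. Since $f$ vanishes on $E$, Lemma 2.5 gives $f\equiv0$, so $u$ is flat. Moreover, (2.2) gives $z_1\equiv0$ for every $v$.

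In both cases the last term in (2.3) vanishes, which proves (3.8). ∎

**COROLLARY 3.8 (The exceptional targets).** *Fix all components of $p\in P$ except $y_T$, with $\alpha_2>0$. There is a set of at most $\#\Gamma$ functions, and so of at most two for constant bounds, such that every critical point satisfies strict complementarity whenever $y_{2T}$ lies outside this set.*

*Proof.* A flat critical point has the control $\Pi(c)$ for some $c\in\Gamma$. Its state $y^c$ does not depend on $y_T$. By (2.1), $y_{2T}=y_2^c(T)+\gamma c/\alpha_2$. ∎

Flat points do occur. If $k_1\ne0$, $\alpha_1,\alpha_2>0$ and the state $y^c$ exists, then $\Pi(c)$ is a flat critical point for $y_T=y^c(T)+\alpha^{-1}\lambda^c$.

## 4. Continuous Differentiability of Solutions.

At a critical point and for a parameter direction $\bar p$, put $g(\bar p)=\gamma\,\partial_p\varphi\,\bar p$, where the derivative is taken with $u$ fixed. On $\mathcal I\cup\mathcal B$ this function equals $-\partial_p\nabla_uJ\,\bar p$. The auxiliary problem of [11], with the state eliminated, is

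$$\text{minimize }\ \tfrac12\langle Hv,v\rangle-\langle g(\bar p),v\rangle\quad\text{over }v\in\mathcal C.\tag{DQP}$$

Its first order condition is

$$v=\Pi_{\mathcal C}\big(\gamma^{-1}(Kv+g(\bar p))\big).\tag{4.1}$$

Bouligand differentiability means directional differentiability with a remainder $o(\|\bar p\|)$.

**THEOREM 4.1 (Differentiability under the no-gap condition).** *Under Assumption 2.1, let $p_0\in P$ have $\alpha_1,\alpha_2\ge0$, and let $u_0$ be a critical point of (RD($p_0$)) that satisfies (SC). Then there are neighborhoods $P_0$ of $p_0$ and $U_0\subset L^2(Q)$ of $u_0$ with the following properties.*

*(a) For each $p\in P_0$ there is exactly one critical point $u(p)$ in $U_0$. It satisfies (SC), so it is a local minimizer with quadratic growth.*

*(b) The solution map $p\mapsto(y,u,\lambda)\in Y^2\times L^2(Q)\times Y^2$ is Lipschitz continuous on $P_0$ and Bouligand differentiable at $p_0$. The derivative $Du(p_0;\bar p)$ is the unique solution of (DQP).*

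*(c) If $u_0$ is not flat, the solution map is continuously Fréchet differentiable on $P_0$, and*

$$Du(p)\bar p=(\gamma-\chi_pK_p)^{-1}\chi_p\,g_p(\bar p).\tag{4.2}$$

*Here the index $p$ denotes evaluation at $(u(p),p)$.*

*Proof.* The functions $y$ and $\lambda$ are smooth in $(u,p)$, so it suffices to treat the control.

Suppose first that $u_0$ is not flat. By Theorem 3.7, $|\mathcal B|=0$ and $\mathcal C=\chi L^2(Q)$. Consider
$$\mathcal F(u,p)=\gamma\big(u-\Pi(\varphi(u,p))\big).$$
Since $\varphi$ is smooth with values in $L^4(Q)$, Lemma 2.3 shows that $\mathcal F$ is strictly differentiable at $(u_0,p_0)$, with derivative
$$(v,\bar p)\mapsto(\gamma-\chi K)v-\chi g(\bar p).$$
An element $v$ of the kernel of $\gamma-\chi K$ lies in $\mathcal C$ and satisfies $\langle Hv,v\rangle=0$. By (SC) it vanishes. As $K$ is compact, $\gamma-\chi K$ is invertible.

For $p$ near $p_0$, the map $u\mapsto u-(\gamma-\chi K)^{-1}\mathcal F(u,p)$ is therefore a uniform contraction of a small closed ball about $u_0$. It is Lipschitz continuous in $p$. Its fixed point $u(p)$ is the only critical point in the ball and is Lipschitz continuous in $p$.

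Since $\Gamma$ is finite and $\varphi_p$ is continuous in $p$, the point $u(p)$ is not flat for $p$ near $p_0$. By Theorem 3.7, strict complementarity holds at *each* of these points. It follows that $p\mapsto\chi_p$ is continuous in measure, and hence in $L^4(Q)$. By Hölder's inequality, the operators $\chi_pK_p$ and $\chi_pg_p$, with values in $L^2(Q)$, are norm continuous in $p$. In particular, $\gamma-\chi_pK_p$ remains invertible near $p_0$.

By Lemma 2.3, $\mathcal F$ is Fréchet differentiable at each $(u(p),p)$. Expanding the identity $\mathcal F(u(p+\bar p),p+\bar p)=0$ and using Lipschitz continuity, we obtain Fréchet differentiability and (4.2). The right hand side of (4.2) is norm continuous in $p$. It solves (4.1), and so it solves (DQP) at $p_0$, which is a strictly convex problem on the subspace $\mathcal C$.

To see that (SC) persists, note that it is equivalent to coercivity of $\gamma-\chi_pK_p\chi_p$ on $L^2(Q)$, because $K_p$ is compact. This property holds at $p_0$, and
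$$\chi_pK_p\chi_p-\chi K\chi=(\chi_pK_p-\chi K)\chi_p+\chi\big((\chi_p-\chi)K\big)^*$$
tends to zero in norm as $p\to p_0$. This completes the case in which $u_0$ is not flat.

Now let $u_0$ be flat. By (3.8), $H\ge\gamma$. Hence, for $p$ near $p_0$, the functions $J(\cdot,p)$ are uniformly strongly convex on a closed ball about $u_0$. Let $u(p)$ be the minimizer over the intersection of this ball with $U_{\rm ad}$. Then $u(p_0)=u_0$. Adding the variational inequalities for two parameters gives
$$\|u(p)-u(p')\|\le C\|p-p'\|.$$
For $p$ near $p_0$, the point $u(p)$ thus lies in the open ball. It is the only critical point there, and it satisfies (SC).

By Lemma 2.3, the difference $v=u(p_0+\bar p)-u_0$ satisfies
$$v=\Pi_{\mathcal C}\big(\gamma^{-1}(Kv+g(\bar p))\big)+e,\qquad\|e\|=o(\|\bar p\|).$$
So $v-e$ solves (DQP) with $g(\bar p)$ replaced by $g(\bar p)+Ke$. Since $H\ge\gamma$, the solution of (DQP) is unique, and it is Lipschitz continuous and positively homogeneous in $g$. This proves Bouligand differentiability. ∎

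For positive tracking weights, both (SC) and the exclusion of flat points are necessary. This is so even if only the targets are perturbed.

**THEOREM 4.2 (Characterization).** *Under Assumption 2.1, let $p_0\in P$ have $\alpha_1,\alpha_2>0$, and let $u_0$ be a local minimizer of (RD($p_0$)). The following are equivalent.*

*(i) Condition (SC) holds.*

*(ii) The point $u_0$ has quadratic growth.*

*(iii) For $p$ near $p_0$ there is exactly one critical point in a fixed neighborhood of $u_0$, and it is a Lipschitz continuous function of $p$.*

*(iv) For every $\bar y\in H^1(\Omega)^2$ there are $\tau_n\downarrow0$ and critical points $u_n$ for the targets $y_T+\tau_n\bar y$, all other data being fixed, with $\|u_n-u_0\|=O(\tau_n)$.*

*Under these conditions, the solution map is $C^1$ near $p_0$ if $u_0$ is not flat. If $u_0$ is flat, it is not Gâteaux differentiable at $p_0$.*

*Proof.* Lemma 2.2 and Theorem 4.1 give (ii)⇔(i)⇒(iii), and (iii)⇒(iv) is clear. By (2.3), a perturbation $\bar y$ of the targets has $g=S^*\alpha\bar y$.

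Assume (iv). If $u_0$ is flat, (SC) follows from (3.8). Otherwise $\mathcal C=\chi L^2(Q)$, and $H$ is nonnegative on this subspace. Let $v\in\mathcal C$ satisfy $\langle Hv,v\rangle=0$. Then $\chi Hv=0$, and we must show that $v=0$.

By Lemma 2.3, the bounded sequence $v_n=(u_n-u_0)/\tau_n$ satisfies
$$\gamma v_n=\chi(Kv_n+S^*\alpha\bar y)+o(1).$$
In particular, $(1-\chi)v_n\to0$. Testing with $v$ gives
$$\langle\alpha\bar y,Sv\rangle=\langle v_n,Hv\rangle+o(1)=\langle(1-\chi)v_n,Hv\rangle+o(1)=o(1).$$
Since $\bar y$ is arbitrary, $Sv=0$. The solution of (2.2) thus satisfies $z(T)=\psi(T)=0$, and $v=\chi\psi_2/\gamma$. Lemma 2.4, applied to $U=(z,\psi)$, gives $\psi=0$. Hence $v=0$, and (i) holds.

By Theorem 4.1(c), it remains to treat a flat point. Suppose that $Du(p_0;\cdot)$ is linear. Given $\xi\in H^1(\Omega)^2$, put
$$v=\Pi_{\mathcal C}(S^*\xi/\gamma),\qquad\bar y=Sv+\alpha^{-1}\xi\in H^1(\Omega)^2.$$
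By (3.8), $Kv+S^*\alpha\bar y=S^*\xi$. So $v$ solves (4.1) and is the derivative in the direction $\bar y$. Linearity gives $-v\in\mathcal C$, whence $v=0$ on $\mathcal B$. Using both $\xi$ and $-\xi$, we find $S^*\xi=0$ on $\mathcal B$. Thus $S$ annihilates every control supported in $\mathcal B$.

The set $\mathcal B$ contains some $Q_j$. Choose $0\ne\zeta\in C_c^\infty(\Omega)$ and $t_0<t_2$ with $\operatorname{supp}\zeta\times[t_0,t_2]\subset Q_j$. For $t_1\in(t_0,t_2)$, the linearized state for the control $\zeta\mathbf 1_{(t_0,t_1)}$ vanishes at time $T$. By Lemma 2.4 it vanishes at time $t_1$. Up to that time it coincides with the linearized state for $\zeta\mathbf 1_{(t_0,t_2)}$. The latter therefore vanishes on all of $(t_0,t_2)$, which contradicts (2.2) and $\zeta\ne0$. ∎

## 5. Expansion of the Optimal Value and Examples.

Let $V(p)=J(u(p),p)$ be the value along the branch of local minimizers from Theorem 4.1.

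**THEOREM 5.1.** *Under the hypotheses of Theorem 4.1, suppose that $u_0$ is not flat. Then $V\in C^2(P_0)$, and*
$$DV(p)\bar p=\partial_pJ\,\bar p,\qquad D^2V(p)(\bar p,\hat p)=\partial_p^2J(\bar p,\hat p)-\big\langle H_p\,Du(p)\bar p,\,Du(p)\hat p\big\rangle,$$
*where the derivatives of $J$ are evaluated at $(u(p),p)$.*

*Proof.* By (4.2), $Du(p)\bar p$ is supported in the inactive set, where $\nabla_uJ=0$. The chain rule gives the first formula, whose right hand side is $C^1$ in $p$. Differentiate once more and use $\chi_pH_pDu(p)\bar p=-\chi_p\,\partial_p\nabla_uJ\,\bar p$. ∎

In both of the following examples, $T=\alpha_1=\alpha_2=\gamma=1$, $y_{10}=1$, $y_{20}=0$ and $u_a=0$.

**EXAMPLE 5.2 ((SC) is strictly weaker than (AC)).** Take $k=(1,0)^\top$, $u_b=1$ and $y_T=(1+m,0)^\top$ with $m>9$. The control $u=0$ has $y=(1,0)^\top$ and $\lambda=(m,m(t-1))^\top$. It is critical and not flat, and $\mathcal C=\{0\}$. So Theorem 4.1(c) applies. For $v=1$, however, $z=(-t^2/2,t)^\top$ and
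$$\langle Hv,v\rangle=|\Omega|(9-m)/4<0.$$
Thus (AC) fails.

**EXAMPLE 5.3 (Limits of the results).** Take $k=(0,1)^\top$, $y_{1T}=1$ and a positive upper bound $u_b(t)$. Then $y_1\equiv1$ and the problem is strictly convex. For $q>0$, the solution is given by $\lambda_2=qe^t$ and $u=\min\{qe^t,u_b\}$ when the target is the constant
$$y_{2T}(q)=qe+\int_0^1e^{t-1}\min\{qe^t,u_b(t)\}\,dt.$$

(a) Let $u_b=1$ and $e^{-1}<q<1$. Then $y_{2T}(q)$ is smooth with positive derivative, and $\partial_qu=e^t\mathbf 1_{\{t<-\log q\}}$. As a function of $q$ with values in $L^2(Q)$, this derivative is not Hölder continuous with any exponent above $1/2$. So $C^1$ cannot be replaced by $C^2$, or by $C^{1,1}$, in Theorem 4.1(c).

(b) Let $u_b=e^t$, which violates Assumption 2.1. Then $u=\min\{q,1\}e^t$ and $y_{2T}=qe+\min\{q,1\}\sinh1$. At $q=1$ we have $\mathcal B=Q$, although $\lambda_2$ is not constant. The control is not a differentiable function of the target there.

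## 6. Conclusion.

For piecewise constant control bounds, strict complementarity in (RD($p$)) follows from the optimality system, except at explicitly known flat points. The coercivity assumption of [11] can therefore be replaced by quadratic growth. Away from flat points, the directional sensitivities are continuous Fréchet derivatives given by one linear equation, and the optimal value is of class $C^2$. For positive tracking weights, these conditions are also necessary for a $C^1$ solution map. We have not obtained a modulus of continuity for the derivative, and we have not classified the failures of strict complementarity for general bounds.
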